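# Learned Graph Metrics on Grids: Over-Smoothing, Lower Bounds, and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph diffusion layers such as DIGNN (Fu et al., 2023) learn their vertex and edge metrics from node features and avoid collapse to a constant. One may hope for more: that a good metric smooths within classes and leaves their boundaries intact. We study this on the grid $[N]^d$, $d\ge2$, when the features are independent with fixed overlapping class distributions and each weight depends only on the features at its own node or edge. Let $a$ be the best worst-class accuracy of a classifier that sees one node, and let $p_c$ be the site percolation threshold.

Our main result is a lower bound for every such metric chosen independently of the sample. If $a<p_c$, some two classes placed on the two halves of the grid are blurred. The worst representation error at distance at least $r$ from their boundary exceeds $r^{-7d}/\log N$, for $r$ between a constant and a small power of $N$. Under label constraints, nodes polynomially deep in opposite classes receive nearly equal outputs, even if the labeled set consists of all nodes beyond distance $N^\delta$.

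For atomless features the threshold is sharp when $d=2$, and in higher dimensions under a condition on the confusion probabilities. If $a>p_c$ and the classes are unions of macroscopic cubes, the DIGNN parameterization confines the blur to polylogarithmic width.

## 1 Introduction

An implicit graph neural network returns the equilibrium of a propagation rule, so its output can depend on the whole graph (Gu et al., 2020). Long-range propagation removes feature noise, but it also mixes classes. The Dirichlet Implicit Graph Neural Network (DIGNN) of Fu et al. (2023) learns where to propagate. It computes a vertex metric, an edge metric and a diffusion strength from the features, and then minimizes the resulting Dirichlet energy.

The over-smoothing guarantees for DIGNN are qualitative. Feature-dependent metrics make the equilibrium depend on the features, and constrained nodes prevent it from being constant. Neither property says that the layer stops at a class boundary. When the class distributions overlap, every rule based on two endpoints mistakes a constant fraction of the edges. The global solve might repair these mistakes, and a sufficiently expressive metric might repair them at any noise level.

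We show that expressiveness does not suffice. On a grid, the deciding quantity is the accuracy $a$ of the best single-node classifier, compared with the site percolation threshold $p_c$. The difficulty is that a learned metric need not come from a classifier. It may use a continuum of weight scales, depend on the graph size, put enormous mass on rare features, or be tuned to criticality. We prove that the features able to start a long path at the critical weight scale of a class have probability almost $p_c$ or more. If $a<p_c$, two classes must share such features, and long paths from the two classes join at their boundary.

Our contributions, all for grids with independent overlapping features and node-wise metrics, are as follows.

- For $a<p_c$, every edge metric creates many conducting bridges between some two classes. No regularity or bound on the weights is required (Theorem 4.2).
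- These bridges force polynomial blur, both with label constraints and in DIGNN. Learning the vertex metric does not prevent it (Theorems 4.3 and 4.5).
- For $a>p_c$, thick class regions and features satisfying Assumption 2, two weight levels give polylogarithmic blur (Theorem 5.1). Thus no richer node-wise parameterization improves on the threshold of DIGNN.

The proofs are in the Appendix.

## 2 Related Work

**Over-smoothing and learned weights.** Oono and Suzuki (2020) prove collapse with increasing depth, and Nadler et al. (2009) show that Laplacian learning degenerates when labels are scarce. The closest lower bound for arbitrary learned weights is due to Fountoulakis et al. (2023). In a contextual block model with overlapping features, no attention function separates all intra-class edges from all inter-class edges. Arias-Castro et al. (2012) show that Yaroslavsky's filter, which also compares single pixels, matches an oracle at vanishing noise, and that this breaks down at constant noise. These results concern one aggregation step. Theorem 5.1 shows that failure to separate edges does not imply failure of the equilibrium, so a different argument is needed.

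**Percolation and noisy labels.** Langovoy and Wittich (2011) and Arias-Castro and Grimmett (2013) threshold noisy pixels and detect objects through percolation. Yang and Fountoulakis (2024) improve diffusion by down-weighting edges whose noisy labels disagree. The construction in Section 5 combines these ideas, and its analysis contracts strong edges as in the power watershed (Couprie et al., 2011). We include it to establish sharpness; our main contribution is the converse for all metrics. Examining a disordered network at its critical conductance goes back to Ambegaokar et al. (1971), and Lemma A.1 is a standard coarse-graining argument (Kesten, 1982).

## 3 Preliminaries and Background

Let $\mathcal V=[N]^d$, with $d\ge2$, $N$ even and $n=N^d$. The set $\mathcal E$ consists of the unordered nearest-neighbor pairs, and $D_i$ is the degree of $i$. Distances and diameters on the grid use the $\ell_\infty$ norm.

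### 3.1 Classes and features

A class map is a function $y:\mathcal V\to[K]$. The *depth* of a node is its distance to the nearest node of another class. The map $y^{k,l}$ assigns class $k$ to the *left half* $\{i_1\le N/2\}$ and class $l$ to the *right half*. A map is *$\kappa$-thick* if every node lies in a one-class cube of side $\lceil\kappa N\rceil$ inside $\mathcal V$. In particular, $y^{k,l}$ is $1/2$-thick.

The features $x_i\sim P_{y_i}$ are independent, and $P_1,\dots,P_K$ do not depend on $N$.

**Assumption 1 (Overlap).** The $P_k$ are mutually absolutely continuous, and each $dP_k/dP_l$ has finite moments of all orders under $P_l$.

Gaussians with a common nonsingular covariance satisfy this assumption. By Hölder's inequality, any two products $\mathbb Q,\mathbb Q'$ of $j$ class distributions satisfy
$$\mathbb Q'(E)\ge c_{j,\beta}\,\mathbb Q(E)^{1+\beta}\qquad\text{for all events }E\text{ and all }\beta>0.\tag{1}$$

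**Definition 3.1 (Single-Node Accuracy).** Set $a=\sup\min_kP_k(A_k)$, where the supremum is over disjoint measurable sets $A_1,\dots,A_K$ of features.

The constants $c,C,r_0$ may depend on $d$, the class distributions, and the fixed parameters $\gamma,\kappa$. They never depend on $N$ or the metric. We always take $N$ sufficiently large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the choices allowed in the statement.

### 3.2 Node-wise metrics and their equilibria

Fu et al. (2023) use a vertex metric $\chi$, an edge metric $\phi$, a diffusion strength $\varphi$ and a constraint weight $\mu$.

**Definition 3.2 (Node-Wise Metric).** These data form a *node-wise metric* if
$$\varphi([i,j])^2\phi([i,j])=w(x_i,x_j)=:w_{ij},\qquad \mu\chi(i)=D_i\,b(x_i)=:b_i,$$
where $w$ and $b$ are measurable with values in $(0,\infty)$, and $w$ is symmetric. The functions $w,b$ may depend on $N$ and on the class distributions. They are fixed before the features are drawn.

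This includes DIGNN with any node-wise encoder giving positive weights, and the weights of the random walker algorithm (Grady, 2006). For a nonempty constrained set $\mathcal I$ with targets $\mathbf g_i$, the equilibrium $\mathbf z$ is the unique minimizer of
$$\sum_{\{i,j\}\in\mathcal E}w_{ij}\|\mathbf z_i-\mathbf z_j\|^2+\sum_{i\in\mathcal I}b_i\|\mathbf z_i-\mathbf g_i\|^2.\tag{2}$$
Each $\mathbf z_i$ lies in the convex hull of the targets. We study both models of Fu et al.

- In the **label-constrained model**, $\mathcal I$ is the labeled set and $\mathbf g_i=\mathbf e_{y_i}$.
- In **DIGNN**, $\mathcal I=\mathcal V$ and $\mathbf g_i=g(x_i)$ for a fixed encoder with $\|g\|\le1$. The equilibrium solves $\mathbf z=\mathbf g-\mu^{-1}\Delta_\Phi\mathbf z$, where $(\Delta_\Phi\mathbf z)_i=\chi(i)^{-1}\sum_{j\sim i}w_{ij}(\mathbf z_i-\mathbf z_j)$.

### 3.3 Site percolation

Let each site of $\mathbb Z^d$ be open independently with probability $p$, and let $p_c$ be the critical probability. For $d=2$, one has $p_c\ge1/2$, and numerically $p_c\approx0.5927$. We use two known results, in which $c>0$ depends on $p$ and $d$.

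**(P1)** If $p<p_c$, the open cluster of the origin has at least $s$ sites with probability at most $e^{-cs}$ (Antunović and Veselić, 2008).

**(P2)** If $p>p_c$ and $R$ is large, then with probability at least $1-e^{-cR}$ the open sites of a cube of side $R$ have exactly one component of diameter at least $R/4$, and it meets all $2d$ faces (Penrose and Pisztora, 1996).

## 4 Over-Smoothing Below the Percolation Threshold

### 4.1 Bridges across a class boundary

Give $\mathbb Z^d$ i.i.d. features of law $P$, and let $H$ be a symmetric measurable set of feature pairs. An edge is *open* if its feature pair lies in $H$. An *arm* is a self-avoiding path from $0$ to $\{i_1=r\}$ whose nodes other than $0$ lie in $[1,r]\times[-4r,4r]^{d-1}$. Let $\mathcal A_r$ be the event that an open arm exists, and put
$$f(x)=\Pr(\mathcal A_r\mid x_0=x),\qquad \pi_r=\frac{(4d)^{-9^d}}{2d\,(5r)^{d-1}}.$$

**Lemma 4.1 (Many Features Start Arms).** Fix $p<p_c$. For all $r$ larger than a constant depending only on $p$ and $d$, and for all $P$ and $H$,
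$$\Pr(\mathcal A_r)\ge\pi_r\quad\Longrightarrow\quad P\{x:f(x)\ge r^{-2d}\}>p.$$

The lemma ties an arbitrary dependent edge model to ordinary site percolation. We apply it to each class at that class's critical weight level.

**Theorem 4.2 (Bridges).** Suppose Assumption 1 holds and $a<p_c$. Let $r$ be an integer with $r_0\le r\le N^{1/20}$, let $\log N\le B\le N^{1/20}$, and put $\xi=r\lceil5dB\rceil$. For every node-wise metric there are classes $k\ne l$ and a level $T>0$ such that
$$P_k^{\otimes2}(w\le T)\ge\frac1{2r},\tag{3}$$
and such that on $y^{k,l}$, with probability at least $1-e^{-B}$:

1. Every path in the left half with all weights greater than $T$ has diameter less than $\xi$.
2. There are at least $cN^{d-1}r^{1-5d}$ vertex-disjoint *bridges*. A bridge is a path of at most $Cr^d$ edges, each of weight at least $T$, that joins the planes $\{i_1=N/2-r\}$ and $\{i_1=N/2+r\}$ and stays between them.

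By the first property, a slow transition inside the left class has little energy. By the second, a sharp transition at the boundary has much more.

### 4.2 Over-smoothing with label constraints

**Theorem 4.3 (Label-Constrained Lower Bound).** Under the hypotheses of Theorem 4.2, for every node-wise metric there are $k\ne l$ such that the following holds on $y^{k,l}$ with probability at least $1-e^{-B}$. For every integer $L\ge1$ and every nonempty labeled set whose nodes all have depth greater than $L$, there are at least $N^{d-1}r^{-5d}$ disjoint pairs $(i,j)$ of nodes of depth at least $r$ with
$$y_i\ne y_j,\qquad \|\mathbf z_i-\mathbf z_j\|^2\le\frac{r^{7d}B^2}{L}.$$

For example, fix $0<\delta<1$ and label exactly the nodes of depth greater than $L=\lfloor N^\delta\rfloor$. These are a $1-o(1)$ fraction of the graph. Even so, w.h.p. many pairs of opposite-class nodes at depth at least $\lfloor L^{1/(15d)}\rfloor$ have outputs within $L^{-1/4}$. No readout with a bounded Lipschitz constant separates them by a constant margin. The same conclusion, with $\delta=1/3$, holds for at most $\sqrt N$ uniformly random labels.

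**Remark 4.4 (Training on the Same Graph).** For $K=2$, reflection exchanges $y^{1,2}$ and $y^{2,1}$, so the theorem holds on $y^{1,2}$ for every metric. By a union bound, it holds simultaneously for any fixed family of $e^{B/2}$ metrics with probability at least $1-e^{-B/2}$. It therefore covers any training procedure for a fixed architecture whose parameters occupy at most $B/2$ bits.

### 4.3 Over-smoothing in DIGNN

In DIGNN every node is constrained, so the vertex metric could try to hold the boundary in place with heavy nodes. Because the classes overlap, heavy nodes would also hold wrong values inside a class.

**Theorem 4.5 (DIGNN Lower Bound).** Suppose Assumption 1 holds and $a<p_c$. Fix $\gamma>0$, and let $r$ be an integer with $r_0\le r\le N^{c_d}$, where $c_d=(10d\,3^{d-1})^{-1}$. For every node-wise metric there are $k\ne l$ with the following property. For each encoder $g$ and each pair of deterministic vectors with $\|\mathbf m_k-\mathbf m_l\|\ge\gamma$, w.h.p. on $y^{k,l}$,
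$$\max_{i:\ \mathrm{depth}(i)\ge r}\|\mathbf z_i-\mathbf m_{y_i}\|>\frac{r^{-7d}}{\log N}.$$

Thus polynomially accurate class representations require discarding a band of polynomial width.

**Remark 4.6 (Fixed Edge Metrics).** If $w$ is constant, the conclusions of Theorem 4.2 hold trivially with $T=w$. Both lower bounds then hold for every value of $a$, whatever the vertex metric.

## 5 DIGNN Above the Percolation Threshold

### 5.1 A graph neural Laplacian with two levels

**Assumption 2.** The $P_k$ are atomless. For every $a'<a$ there are disjoint sets $A_k$ with $P_k(A_k)>a'$ and $P_k(A_k)>P_l(A_k)$ for all $l\ne k$.

The second condition is automatic if $a>1/2$, hence whenever $d=2$ and $a>p_c$. It also holds for the Gaussian classes $\mathcal N(\nu\mathbf e_k,\mathbf I)$ with $\nu>0$.

Suppose Assumption 2 holds and $a>p_c$. By Lyapunov's convexity theorem, we can shrink each $A_k$ so that all its class probabilities are multiplied by a common factor of our choice. This gives a classifier $\hat y$ with values in $\{0,\dots,K\}$ such that
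$$P_k(\hat y=k)>p_c>P_l(\hat y=k)\qquad(l\ne k).\tag{4}$$

On the grid, the parameterization of Fu et al. reads
$$\chi(i)=D_i\tanh\|\Theta_\chi\tilde{\mathbf x}_i\|,\qquad \phi([i,j])=\tanh\bigl|\langle\Theta_\phi\Theta_\chi\tilde{\mathbf x}_i,\Theta_\phi\Theta_\chi\tilde{\mathbf x}_j\rangle\bigr|,$$
$$\varphi([i,j])^2=\tanh\bigl((\|\Theta_\varphi(\tilde{\mathbf x}_i-\tilde{\mathbf x}_j)\|+\epsilon_0)^{-1}\bigr).$$
We choose
$$\tilde{\mathbf x}_i=g(x_i)=\mathbf e_{\hat y(x_i)},\quad\Theta_\chi=\mathbf I,\quad\Theta_\varphi=0,\quad\Theta_\phi^\top\Theta_\phi=\tfrac12\operatorname{diag}(0,1,\dots,1)+n^{-20}\mathbf 1\mathbf 1^\top.\tag{5}$$
By (4), the class means $\mathbf m_k=\mathbb E_{P_k}g$ are distinct. They do not depend on $N$.

### 5.2 Sharpness of the threshold

**Theorem 5.1 (Polylogarithmic Blur).** Suppose Assumption 2 holds and $a>p_c$. Fix $\kappa>0$, let $y$ be $\kappa$-thick, and use (5). In each model there is a choice of $\mu$, independent of $y$, such that w.h.p. all nodes of depth at least $(\log N)^{2d+7}$ satisfy the following.

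1. In DIGNN, $\|\mathbf z_i-\mathbf m_{y_i}\|\le N^{-1/5}$.
2. In the label-constrained model, $\|\mathbf z_i-\mathbf e_{y_i}\|\le C/n$. Here $\mathcal I$ is a uniformly random set of prescribed size, independent of the features, with $|\mathcal I|\to\infty$ and $|\mathcal I|\le\sqrt N$.

Under Assumption 1, Section 4 rules out both guarantees when $a<p_c$. For the classes $\mathcal N(\pm\nu,1)$ on the square grid, the transition occurs at $\Pr(\mathcal N(0,1)\le\nu)=p_c$, numerically $\nu\approx0.235$.

**Remark 5.2 (The Convergence Condition).** Our choice of $\mu$ for DIGNN violates the condition $\mu>\lambda_{\max}(\Delta_\Phi)$ under which Fu et al. iterate their layer, so (2) must be solved by another linear solver. Under Assumption 1 this is unavoidable.

Indeed, $(\Delta_\Phi)_{ii}\le\lambda_{\max}$. So if $\mathbf z$ is within $\epsilon$ of $\mathbf m_{y_i}$ at $i$ and its neighbors, then $\|\mathbf g_i-\mathbf m_{y_i}\|\le(1+2\lambda_{\max}/\mu)\epsilon$. If $\|\mathbf m_k-\mathbf m_l\|\ge\gamma$, every $g(x)$ is at least $\gamma/2$ from one of the two centers. By (1), w.h.p. some node of depth greater than $N/4$ in $y^{k,l}$ has $\|\mathbf g_i-\mathbf m_{y_i}\|\ge\gamma/2$. Hence $\mu>\lambda_{\max}$ forces $\epsilon\ge\gamma/6$.

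## 6 Conclusion

On grids, and under Assumptions 1 and 2, the over-smoothing guarantee of DIGNN can be strengthened to preservation of thick class regions when $a>p_c$. When $a<p_c$, no node-wise metric provides that guarantee.

**Limitations.** We leave $a=p_c$ open and have not optimized the exponents. The lower bounds concern equilibrium representations near a boundary, and Theorem 4.5 measures the worst node. They are not information-theoretic, and they do not exclude correct labels after nonlinear rounding. Encoders that aggregate neighbors or use positions, asymmetric attention, and matrix-valued weights are outside our model.

# Appendix

## A Theorems and Proofs in Section 4

### A.1 Lemma A.1 and proof

**Lemma A.1.** If $\Pr(\mathcal A_r)\le\pi_r$, then for every integer $j\ge5$, a given node has an open path to distance $jr$ with probability at most $2^{-j}$.

*Proof.* Call $v\in r\mathbb Z^d$ *bad* if an open path joins $v+[-r,r]^d$ to a node at distance $2r$ from $v$. This event depends only on the features in $v+[-2r,2r]^d$.

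Take $v=0$ and stop such a path when it first reaches distance $2r$, say on the face $i_1=2r$. From its last visit to $\{i_1=r\}$ onward, it is a translated arm. By lattice symmetry,
$$\Pr(v\text{ is bad})\le2d(4r+1)^{d-1}\pi_r\le(4d)^{-9^d}.$$

Now take an open path to distance $jr$ and round its nodes down to $r\mathbb Z^d$. All rounded points are bad, because the path has diameter greater than $4r$. They contain a self-avoiding walk of $j$ steps from a fixed starting point. There are at most $(2d)^j$ such walks. Each contains at least $j/9^d$ points at pairwise distance greater than $4r$, and these are bad independently. The probability is therefore at most $(2d)^j(4d)^{-j}=2^{-j}$. ∎

### A.2 Proof of Lemma 4.1

**Step 1: $f$ rarely drops along open edges.** Write $(Hf)(x)=\int\mathbf 1_H(x,x')f(x')\,dP(x')$. An open edge from $0$ to $(1,0,\dots,0)$, followed by a translated open arm, contains an open arm from $0$. Hence
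$$Hf\le f.\tag{6}$$
Put $f_v=f(x_v)$. By (6), almost surely no open edge joins a node with $f_v>0$ to a node with $f_v=0$.

For a set $\Gamma$ of directed edges, let $X_\Gamma=\prod_{(u,v)\in\Gamma}f_u/f_v$ if all its edges are open and all these values of $f$ are positive. Otherwise let $X_\Gamma=0$. If $\Gamma$ is a directed self-avoiding path with $t$ edges, the product telescopes. Integrating the features in order and iterating (6) gives
$$\mathbb EX_\Gamma\le\int_{\{f>0\}}\frac{H^tf}{f}\,dP\le1.$$
By independence and Markov's inequality, every vertex-disjoint union $\Gamma$ of directed paths satisfies
$$\Pr(X_\Gamma\ge r^d)\le r^{-d}.\tag{7}$$

**Step 2: a bound over all short paths.** Let $A=\{f\ge r^{-2d}\}$, and suppose for contradiction that $P(A)\le p$. By (P1), we can choose $s=\lceil C\log r\rceil$ so that the probability of a self-avoiding $s$-step path from $0$ with all features in $A$ is at most $r^{-d}$. For large $r$ we have $s\le r$.

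Let $E$ be the event that $f_0\ge r^{-d}$ and some open self-avoiding path $0=v_0,\dots,v_s$ has a feature outside $A$. Call $j\ge1$ a *record* of this path if $f_{v_j}<\min_{i<j}f_{v_i}$. Let $\Gamma$ consist of the edges $(v_{j-1},v_j)$ at the records. It is a vertex-disjoint union of directed paths. At each record, $f_{v_{j-1}}$ is at least the previous running minimum, so
$$X_\Gamma\ge\frac{f_0}{\min_jf_{v_j}}\ge r^d.$$

Put $q=\lceil s/\sqrt{\log s}\rceil$. The probability that $q$ specified i.i.d. values decrease strictly is at most $1/q!$. Hence the probability that some path has at least $q$ records is at most
$$\frac{(2d)^s2^s}{q!}=\exp\bigl(-(1+o(1))s\sqrt{\log s}\bigr)\le r^{-d}.$$

If there are fewer than $q$ records, encode $\Gamma$ by its size, its edge directions, and the successive displacements of its edge tails, starting from $0$. After padding with zeros, the displacements form a vector in $\mathbb Z^{dq}$ of $\ell_1$ norm at most $s$. The number of possible sets $\Gamma$ is thus at most
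$$q\,(2d)^q\,2^{dq}\binom{s+dq}{dq}=e^{O(q\log\log s)}=r^{o(1)}.$$
With (7), this gives $\Pr(E)\le r^{-d+o(1)}$, uniformly in $P$ and $H$.

**Step 3: conclusion.** By the definition of $f$, we have $\Pr(\mathcal A_r,\ f_0<r^{-d})\le r^{-d}$. On the rest of $\mathcal A_r$, either the first $s$ steps of an open arm have all their features in $A$, or $E$ occurs. Therefore $\Pr(\mathcal A_r)\le r^{-d+o(1)}$. For large $r$ this is less than $\pi_r=cr^{1-d}$, a contradiction. ∎

### A.3 Proof of Theorem 4.2

Let $Y\in(0,\infty)$ be the maximum, over all arms, of the smallest weight on the arm. Write $\Pr_k$ for i.i.d. features of law $P_k$, and set $T_k=\sup\{t:\Pr_k(Y\ge t)\ge\pi_r\}$. Then $0<T_k<\infty$ and
$$\Pr\nolimits_k(Y\ge T_k)\ge\pi_r\ge\Pr\nolimits_k(Y>T_k).\tag{8}$$

Let $p=(a+p_c)/2$. Lemma 4.1, applied to $P_k$ and $H=\{w\ge T_k\}$, gives a set $A_k$ with $P_k(A_k)>p$. Each feature in $A_k$ starts an arm of weights at least $T_k$ in class $k$ with probability at least $r^{-2d}$.

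The sets $A_k\setminus\bigcup_{l\ne k}A_l$ are disjoint, so one of them has probability at most $a$ in its own class. Hence $P_k(A_k\cap A_l)\ge(p-a)/K$ for some $k\ne l$. By (1), this intersection has probability at least $c$ under both classes. Order the pair so that $T:=T_k\le T_l$.

The straight arm has $r$ edges. Thus (8) gives $1-rP_k^{\otimes2}(w\le T)\le\pi_r\le1/2$, which is (3).

By (8), Lemma A.1 applies to $P_k$ and $\{w>T\}$. Property 1 therefore fails with probability at most $n2^{-5dB}\le e^{-2B}$.

For property 2, take $\lfloor N/(8r+1)\rfloor^{d-1}$ disjoint boxes $v+[-r,r]\times[-4r,4r]^{d-1}$ in $\mathcal V$, with $v_1=N/2$. In each box, $x_v\in A_k\cap A_l$ with probability at least $c$. Given such an $x_v$, a reflected arm to the left and an arm to the right, both with weights at least $T$, exist independently. Each has probability at least $r^{-2d}$, and together they form a bridge.

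The boxes thus contain bridges independently, each with probability at least $cr^{-4d}$. Since $N^{d-1}r^{1-5d}\ge\sqrt N$, Chernoff's inequality shows that property 2 fails with probability at most $e^{-c\sqrt N}\le e^{-2B}$. ∎

### A.4 Proof of Theorem 4.3

Work on the event of Theorem 4.2. The pairs will be endpoints of bridges. If $L<2\xi$, the claimed bound exceeds $2$ for large $r_0$, and it holds because $\mathbf z$ takes values in the simplex. So assume $L\ge2\xi$.

For a left node $i$, let $t_i$ be the largest first coordinate reachable from $i$ inside the left half along edges of weight greater than $T$. Then $i_1\le t_i<i_1+\xi$. Define
$$\psi_i=\min\{1,\ 2(N/2-t_i)/L\}$$
on the left half, and $\psi_i=0$ on the right half. Every labeled left node has $\psi_i=1$. Hence $\psi\,\mathbf e_k+(1-\psi)\,\mathbf e_l$ matches all labels.

The function $\psi$ does not change across the class boundary or along an edge of weight greater than $T$. It changes on at most $2dLN^{d-1}$ edges, each time by at most $2\xi/L$. The minimum of (2) is therefore at most $CT\xi^2N^{d-1}/L$.

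By Cauchy–Schwarz, a bridge with endpoints $i,j$ contributes at least $cTr^{-d}\|\mathbf z_i-\mathbf z_j\|^2$ to (2). The average of $\|\mathbf z_i-\mathbf z_j\|^2$ over the bridges is thus at most
$$Cr^{6d-1}\xi^2/L\le C'r^{6d+1}B^2/L.$$
At least half of the bridges have at most twice the average. Since $7d>6d+1$, enlarging $r_0$ absorbs the constants in both this bound and the number of pairs. ∎

### A.5 Proof of Theorem 4.5

Take $k,l,T,\xi$ from Theorem 4.2 with $B=\log N$. Let $u_i$ and $h_i$ be the images of $\mathbf z_i$ and $\mathbf g_i$ under the affine map
$$\mathbf v\mapsto\frac{\langle\mathbf v-\mathbf m_k,\ \mathbf m_l-\mathbf m_k\rangle}{\|\mathbf m_l-\mathbf m_k\|^2}.$$
Then $|u_i-h_i|\le2/\gamma$, and
$$b_i(u_i-h_i)+\sum_{j\sim i}w_{ij}(u_i-u_j)=0.\tag{9}$$

Put $\epsilon=r^{-7d}/(\gamma\log N)<1/4$, and call a node *deep* if its depth is at least $r$. Let $\mathcal S$ be the event that $|u_i|\le\epsilon$ at all deep left nodes and $|u_i-1|\le\epsilon$ at all deep right nodes. It suffices to prove $\Pr(\mathcal S)\to0$.

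Set $M=2d\,3^{d-1}$ and $\tau=8MT\epsilon$. Call a feature *heavy* if $b(x)\ge\tau$. Let $\rho$ be the larger of the probabilities of being heavy under $P_k$ and $P_l$.

**Case 1: $\rho\ge N^{1/2-d}$.** Consider a cube of side $5$ and its central cube $Q$ of side $3$. Let $E$ be the event that the center is heavy and all $M$ edges leaving $Q$ have weight at most $T$.

These edges form vertex-disjoint stars that avoid the center. Draw the center from the class attaining $\rho$, and all other features from $P_k$. By (3) and Jensen's inequality on each star,
$$\Pr(E)\ge\rho\,(2r)^{-M}\ge N^{1/4-d},$$
where we used $r\le N^{1/(5M)}$.

Let $\bar h$ and $\bar u$ be the $b_i$-weighted averages on $Q$. Note that $\bar h$ depends only on the features in $Q$. Suppose that all nodes of the larger cube are deep and that $E\cap\mathcal S$ occurs. Summing (9) over $Q$ gives
$$|\bar h-\bar u|\le2MT\epsilon/\tau=1/4.$$
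So $\mathcal S$ forbids $E\cap\{\bar h\ge1/2\}$ in deep left cubes, and it forbids $E\cap\{\bar h\le1/2\}$ in deep right cubes.

One of these two events has probability at least $N^{1/4-d}/2$ under the product law above. By (1), it has probability at least $N^{1/8-d}$ in the half where it is forbidden. That half contains $cN^d$ disjoint deep cubes. Hence $\Pr(\mathcal S)\le\exp(-cN^{1/8})$.

**Case 2: $\rho<N^{1/2-d}$.** W.h.p. no node of depth at most $N^{1/3}$ is heavy, and the conclusions of Theorem 4.2 hold. We show that these events exclude $\mathcal S$.

Let $U$ consist of $\{i_1\ge N/2-r\}$ and all nodes joined to it by paths of weights greater than $T$. By property 1, $U\subseteq\{i_1>N/2-r-\xi\}$. At most $C\xi N^{d-1}$ edges leave $U$. Each has weight at most $T$ and joins two deep left nodes.

Put $F_i=\min\{1,\max\{0,3/4-u_i\}\}$. On $\mathcal S$, we have $F_i\ge1/2$ at deep left nodes and $F_i=0$ at deep right nodes. Multiplying (9) by $F_i$ and summing over $U$ gives
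$$\sum_{\substack{\{i,j\}\in\mathcal E\\ i,j\in U}}w_{ij}(u_i-u_j)(F_j-F_i)=\sum_{i\in U}b_i(u_i-h_i)F_i+\sum_{\substack{i\in U,\ j\notin U\\ i\sim j}}w_{ij}(u_i-u_j)F_i.$$

At most $C\xi N^{d-1}$ nodes of $U$ have $F_i\ne0$. All have depth at most $N^{1/3}$, so they satisfy $b_i\le2d\tau$. On the edges leaving $U$ we have $|u_i-u_j|\le2\epsilon$. The right side is therefore at most $C\xi N^{d-1}T\epsilon$.

Since $F_i$ is a nonincreasing $1$-Lipschitz function of $u_i$, each term on the left is at least $w_{ij}(F_i-F_j)^2$. Every bridge lies in $U$ and contributes at least $cTr^{-d}$. The left side is therefore at least $cTN^{d-1}r^{1-6d}$.

It follows that $\epsilon\ge cr^{-6d}/\log N$. This contradicts the definition of $\epsilon$ when $r_0$ is large. ∎

## B Theorems and Proofs in Section 5

### B.1 Cluster structure

Call an edge *strong* if its endpoints have the same nonzero prediction $\hat y$. A *cluster* is a connected component of the strong edges, possibly a single node. Put $R=4\lceil\log^2N\rceil$, and call a one-class cube of side $\lceil\kappa N\rceil$ a *region*.

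By (4), (P1), (P2) and a union bound, two events hold w.h.p.

- In every class-$k$ cube of side $R$, the sites with $\hat y=k$ satisfy the conclusion of (P2).
- For each $k\in[K]$, no connected set of $R/4$ nodes has $\hat y=k\ne y$ throughout.

If two cubes of side $R$ and the same class differ by a unit shift, the large component of one contains a path of diameter at least $R-2$ in the other. Hence the large components of all side-$R$ cubes in a one-class box belong to a single cluster. For a region, we call this cluster its *giant*. W.h.p. the giants have the following three properties.

**(G1)** *Every node is within distance $R$ of a giant.* This follows from thickness.

**(G2)** *If $i$ has depth greater than $R$, its cluster either has diameter less than $R$ or is the giant of every region containing $i$.*

Suppose the diameter is at least $R$, and stop a strong path from $i$ at distance $R/4$. This path lies in a cube of side $R$ inside the one-class box formed by the nodes within distance $R$ of $i$. Its prediction is $y_i$ by the second event, so it lies in the large component of that cube. The same box contains a side-$R$ subcube of every region containing $i$, which proves (G2). In particular, all nodes of depth greater than $R$ in one cluster have the same class.

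**(G3)** *Every giant has at least $cn$ nodes.*

Tile $\mathcal V$, up to a remainder, by boundedly many cubes of side $\lfloor\kappa N/3\rfloor$. Every region contains a tile. In a tile of class $k$, count the nodes farther than $R$ from its boundary that have a path with $\hat y=k$ to distance $R$. By (4), each has such a path with probability at least $c$. These events are independent for nodes more than $2R$ apart. By Chebyshev's inequality the count is at least $cn$ w.h.p., and by (G2) the counted nodes belong to the giant.

Finally, the class changes at most $1/\kappa$ times along any axis-parallel line. Hence
$$\#\{i:\mathrm{depth}(i)\le R\}\le CR^dN^{d-1}.\tag{10}$$

### B.2 Proof of Theorem 5.1

Rescale (2) so that the weak edges have weight $1$. By (5), the strong edges then have weight $\Lambda\ge cn^{20}$. Choose $\mu$ so that $b_i=\sigma D_i$, with $\sigma=N^{-1/2}$ in DIGNN and $\sigma=n^2$ in the label-constrained model.

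**Step 1: contracting the clusters.** Let $J$ be (2) with all edge weights equal to $1$, and let $S$ be the unweighted energy of the strong edges. The objective is $J+(\Lambda-1)S$. Let $\bar{\mathbf z}$ minimize $J$ among functions that are constant on clusters. Both minimizers take values in the unit ball, and
$$J(\mathbf z)+(\Lambda-1)S(\mathbf z)\le J(\bar{\mathbf z})\le J(0)\le Cn^3.$$
Thus $\mathbf z$ varies by at most $\sqrt{nS(\mathbf z)}\le Cn^{-8}$ on each cluster. Keeping one of its values per cluster gives a function $\mathbf z'$ with $J(\mathbf z')\le J(\bar{\mathbf z})+Cn^{-5}$.

By optimality, $J(\mathbf z')-J(\bar{\mathbf z})$ is the homogeneous quadratic part of $J$ evaluated at $\mathbf z'-\bar{\mathbf z}$. Cauchy–Schwarz along a path to $\mathcal I$ bounds it below by $\max_i\|\mathbf z_i'-\bar{\mathbf z}_i\|^2/(2n)$. Therefore $\max_i\|\mathbf z_i-\bar{\mathbf z}_i\|\le Cn^{-2}$, and it suffices to study $\bar{\mathbf z}$.

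**Step 2: reaching a giant.** Define a random walk on clusters as follows. Choose uniformly a directed grid edge with its tail in the current cluster, and move to the cluster of its head. This walk is reversible with respect to total degree.

Let $v$ be constant on clusters and zero on giants. Join each node to a giant within distance $R$, using (G1). Cauchy–Schwarz along these paths gives
$$\sum_iD_iv_i^2\le CR^{d+1}\sum_{\{i,j\}\in\mathcal E}(v_i-v_j)^2.$$
The transition matrix killed on the giants is nonnegative and self-adjoint. Its norm is therefore its largest eigenvalue, which is at most $1-cR^{-d-1}$. From any cluster, the probability of avoiding the giants for $t=R^{d+2}$ steps is at most $\sqrt{2dn}\,e^{-cR}\le n^{-2}$.

Start at a node $i$ of depth at least $(\log N)^{2d+7}>(t+1)R$. By (G2) and induction, until the walk reaches a giant, its point of entry into the current cluster moves by at most $R$ per step. So, up to time $t$ or its first giant, it enters clusters only at nodes of class $y_i$ and depth greater than $R$.

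**Step 3: label constraints.** By (10) and (G3), w.h.p. all labeled nodes have depth greater than $R$, and each of the boundedly many giants contains one. The labels in a cluster then have a common class $k$. The optimality condition on that cluster gives $\|\bar{\mathbf z}-\mathbf e_k\|\le2dn/\sigma=2d/n$.

On unlabeled clusters, $\bar{\mathbf z}$ is harmonic for the walk. Stop the walk at its first labeled cluster or at time $t$. By Step 2, with probability at least $1-n^{-2}$ it stops at a cluster labeled $y_i$. This proves part 2.

**Step 4: DIGNN.** On each cluster, let $\mathbf z^0$ equal $\mathbf m_{y_j}$, where $j$ is a deepest node of the cluster. By (G2), $\mathbf z_i^0=\mathbf m_{y_i}$ whenever $i$ has depth greater than $R$. Put $\mathbf v=\bar{\mathbf z}-\mathbf z^0$, and let $\boldsymbol\zeta$ be the matrix with independent centered rows $\boldsymbol\zeta_i=D_i(\mathbf g_i-\mathbf m_{y_i})$. Write
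$$\|\mathbf v\|_*^2=\sum_{\mathcal E}\|\mathbf v_i-\mathbf v_j\|^2+\sigma\sum_iD_i\|\mathbf v_i\|^2.$$
Optimality of $\bar{\mathbf z}$ in the direction $\mathbf v$ gives
$$\|\mathbf v\|_*^2=-\sum_{\mathcal E}\langle\mathbf z_i^0-\mathbf z_j^0,\mathbf v_i-\mathbf v_j\rangle+\sigma\sum_iD_i\langle\mathbf m_{y_i}-\mathbf z_i^0,\mathbf v_i\rangle+\sigma\sum_i\langle\boldsymbol\zeta_i,\mathbf v_i\rangle.$$

Let $\Delta^{(\mathrm{un})}$ be the unweighted grid Laplacian. By Cauchy–Schwarz and (10),
$$\|\mathbf v\|_*^2\le CR^dN^{d-1}+C\sigma^2\operatorname{tr}\bigl(\boldsymbol\zeta^\top(\Delta^{(\mathrm{un})}+\sigma\mathbf I)^{-1}\boldsymbol\zeta\bigr).$$
The eigenvalues of $\Delta^{(\mathrm{un})}$ are
$$\sum_{s=1}^d4\sin^2\frac{\pi j_s}{2N}\ \ge\ \frac{4(j_1^2+j_2^2)}{N^2},\qquad j\in\{0,\dots,N-1\}^d.$$
The expected trace is therefore at most $C\operatorname{tr}(\Delta^{(\mathrm{un})}+\sigma\mathbf I)^{-1}\le Cn\log N$. By Markov's inequality, w.h.p. $\|\mathbf v\|_*^2\le CR^dN^{d-1}$.

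The function $\mathbf v$ is constant on each giant, so (G3) gives $\|\mathbf v\|^2\le CR^dN^{-1/2}$ there. On every cluster, the optimality condition shows that $\bar{\mathbf z}$ differs from its one-step average by at most $2\sigma$. Stopping the walk of Step 2 at its first giant or at time $t$ yields
$$\|\bar{\mathbf z}_i-\mathbf m_{y_i}\|\le CR^{d/2}N^{-1/4}+2t\sigma+2n^{-2}=o(N^{-1/5}).$$
Together with Step 1, this proves part 1. ∎
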